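# Representation Power of Fixed-Size ReLU and Quadratic Graph Neural Networks: Completeness via White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) that receives white noise and ends in an expectation is permutation equivariant. Kanatsoulis and Ribeiro showed that such a network separates graphs with different spectra. We prove that it can separate all graphs, without growing with the graph and without a transcendental activation. One fixed ReLU network, with one round of message passing and a sum readout, has an expected output that determines every finite graph up to isomorphism and every node up to automorphism. This holds for almost every choice of weights. On the node–edge incidence graph, a plain convolutional ReLU layer suffices, and two layers of squares determine the graph through their output distribution. There, one fixed architecture can separate any two graphs in distribution exactly when its piecewise smooth activation is not affine. The proofs show that the probability that all ReLUs are silent contains the record of a depth-first search of the graph.

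## 1 Introduction

A GNN has a fixed number of parameters and is applied to graphs of any size. With constant inputs, its ability to tell graphs apart is bounded by the Weisfeiler-Lehman (WL) algorithm (Xu et al., 2019; Morris et al., 2019). Kanatsoulis and Ribeiro (2022) passed this bound while keeping equivariance. They feed white noise to a graph filter, square the result and take the expectation. This counts closed walks and separates graphs with different eigenvalues. However, their filter length grows with the number of eigenvalues, and they leave open cospectral graphs with repeated eigenvalues. We study the following question.

**Problem definition:** *Is there one ReLU GNN, with fixed depth, width and weights, whose expected output under white input differs on every two nonisomorphic graphs?*

*Why ReLU?* It is the usual activation, and known results suggest that it is too weak. A fixed-size GNN with constant inputs and a piecewise polynomial activation, such as the ReLU or the square, confuses the roots of two trees of depth two (Khalife and Basu, 2023). Such a network does not even reach the WL algorithm, while completeness requires passing every level of the WL hierarchy (Cai et al., 1992).

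We answer the question affirmatively. The variance of a filter output uses only the diagonal of its covariance matrix. A pooled ReLU layer depends on the whole matrix, through a Gaussian orthant probability. We expand this probability into linearly independent terms, indexed by the orders in which neurons can be conditioned on. One of these orders carries out a depth-first search, and its term occurs for no other graph. Our contributions are the following.

- **(C1)** A fixed ReLU message-passing network with white node inputs is a complete invariant of graphs, nodes and node sets (Theorem 2.1).
- **(C2)** The same holds for one convolutional layer of seven ReLUs on the incidence graph (Theorem 2.2).
- **(C3)** On the incidence graph, the output moments of two fixed layers of squares determine the graph (Theorem 6.1).
- **(C4)** Among piecewise smooth activations, only the affine ones prevent a fixed architecture from separating all incidence graphs in distribution (Theorem 6.2).

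These results concern exact expectations and distributions. We make no claim of sample efficiency.

**Related work:** With analytic nonpolynomial activations, GNNs of width one match the WL algorithm (Amir et al., 2023; Bravo et al., 2024). Like these works, we use analyticity to pass from one pair of graphs to generic weights. Here the analyticity comes from the Gaussian density. The ReLU networks of Aamand et al. (2022) match WL with a size that grows with the graph.

Our analytic tools have classical sources. Recursions for orthant probabilities go back to Schläfli and to Plackett (1954), and their solution by iterated integrals to Aomoto (1977). Lemma 4.2 adapts the independence argument of Deneufchâtel et al. (2011). The related problem of identifying a normal vector from its maximum is surveyed by Mukherjea (2010). We also use depth-first search (Tarjan, 1972) and controllability of graphs (Godsil, 2012).

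**GNNs with random inputs:** Random identifiers give universality on graphs of bounded size, with networks that depend on the bound (Abboud et al., 2021; Gonon et al., 2026; see also Murphy et al., 2019; Sato et al., 2021). Recurrent networks avoid this dependence by running for a growing number of rounds (Rosenbluth and Grohe, 2025). The works closest to ours use statistics of filtered noise to count small substructures and to compute spectral encodings (Kanatsoulis and Ribeiro, 2024; Kanatsoulis et al., 2025; Peltonen et al., 2026). Nerem et al. (2026) prove that uniformly Lipschitz networks with random inputs cannot approximate all invariants uniformly over graph sizes. This is compatible with exact separation, since our gaps are not bounded below.

## 2 On the expressive power of fixed ReLU GNNs

Graphs are finite, simple and nonempty. A graph $\mathcal G$ has node set $V$, $N$ nodes and adjacency matrix $S$. We write $[x]_+=\max(x,0)$. An input $X$ is *white* if its entries are independent standard Gaussians.

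**The message-passing module.** Let $X\in\mathbb R^{N\times23}$ be white. The parameters are $H\in\mathbb R^{23\times23}$ and $b\in\mathbb R^7$. Split
$$XH=[A^0,A^1,A^2,p,w],$$
where each $A^i$ has seven columns and $p,w$ are vectors. With subscripts denoting rows, set
$$g_{uv}=\big[w_u+w_v-|p_u-p_v|\big]_+,\qquad
Y_v=\Big[A^0_v+\sum_{u\sim v}\big(A^1_u+\operatorname{clip}(A^2_u,g_{uv})\big)+b^T\Big]_+ .\tag{1}$$
Here $\operatorname{clip}(a,g)=[a+g]_+-[a-g]_+-g$ truncates each entry of $a$ to $[-g,g]$. Thus (1) is one round of message passing in the sense of Gilmer et al. (2017), with sum aggregation, built from affine maps and ReLUs.

**The convolutional module.** Let $X\in\mathbb R^{N\times14}$ be white. The parameters are $H=[H_0,H_1]\in\mathbb R^{14\times14}$ and $b\in\mathbb R^7$, and
$$Y=\big[XH_0+SXH_1+\mathbf 1b^T\big]_+ .\tag{2}$$
This is the graph convolution of Kanatsoulis and Ribeiro with two taps and a bias.

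**The readout.** A *marked graph* is a pair $(\mathcal G,M)$ with $M\subseteq V$. Isomorphisms of marked graphs must map one marked set onto the other. Six channels are pooled over all nodes, and the seventh over $M$:
$$\Omega=(V\times\{1,\dots,6\})\cup(M\times\{7\}),\qquad
\Phi(\mathcal G,M)=\mathbb E\Big[1-\sum_{(u,j)\in\Omega}Y_{uj}\Big]_+ .\tag{3}$$
Then $\Phi(\mathcal G,\emptyset)$ is a graph representation, and $v\mapsto\Phi(\mathcal G,\{v\})$ is an equivariant node representation.

**Theorem 2.1.** *Use module (1). For Lebesgue almost every $(H,b)$, the following holds simultaneously for all marked graphs of all sizes:*
$$\Phi(\mathcal G,M)=\Phi(\hat{\mathcal G},\hat M)\iff(\mathcal G,M)\cong(\hat{\mathcal G},\hat M).$$

The *incidence graph* $\mathcal G^\circ$ is obtained by placing a new node in the middle of every edge. Running (2) on it amounts to giving the edges their own inputs and neurons.

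**Theorem 2.2.** *Use module (2). For almost every $(H,b)$ and all marked graphs,*
$$\Phi(\mathcal G^\circ,M)=\Phi(\hat{\mathcal G}^\circ,\hat M)\iff(\mathcal G,M)\cong(\hat{\mathcal G},\hat M).$$

Neither theorem makes an assumption on eigenvalues. Both hold with probability one when the weights are drawn from any density. The proofs, in Appendix E, also give exact universality.

**Corollary 2.3.** *In either setting, fix $k$ pairwise nonisomorphic marked graphs. For almost every $k$-tuple of parameter values, every real function on these marked graphs is a linear combination of the $k$ corresponding outputs $\Phi$.*

## 3 Limitations of nodewise statistics and of finitely many moments

In (3), a nonlinearity acts after pooling and before the expectation. This order matters.

**Proposition 3.1.** *Let a GNN with white input have scalar node outputs $y_v$ that depend only on the ball of radius $L\ge1$ around $v$ and have finite moments. If $n>4Lk+1$, then the cycle $C_{2n}$ and the disjoint union $2C_n$ give the same law of $y_v$ and the same first $k$ moments of $\sum_vy_v$.*

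For even $n$, these two graphs are also incidence graphs. Hence no fixed variance module is complete, and neither is a fixed polynomial readout. The proof is in Appendix B.

## 4 Feeding a ReLU layer with white input

When the weights are scaled up, the readout (3) tends to the probability that every ReLU in $\Omega$ outputs zero. By the symmetry of the Gaussian law, we are led to
$$P_{C,b}(r)=\Pr\big(z_i\ge rb_i\text{ for all }i\in\Omega\big),\qquad z\sim\mathcal N(0,C).$$
In this section $\Omega$ is any set of $n$ indices, $C$ is positive definite and $b\in\mathbb R^\Omega$. Write $C_T$ for the principal submatrix on $T\subseteq\Omega$. For $j\notin T$, define
$$d(T)=b_T^TC_T^{-1}b_T,\qquad
m(T,j)=\frac{b_j-C_{jT}C_T^{-1}b_T}{(C_{jj}-C_{jT}C_T^{-1}C_{Tj})^{1/2}},$$
with $d(\emptyset)=0$. Block inversion gives
$$m(T,j)^2=d(T\cup\{j\})-d(T).\tag{4}$$

Call $(C,b)$ *positive* if all $m(T,j)>0$. This holds in a neighborhood of $(I,\mathbf 1)$. An ordering $\omega=(i_1,\dots,i_n)$ of $\Omega$ has prefixes $T^k=\{i_1,\dots,i_k\}$, and its *word* is
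$$W(\omega)=\big(m(T^0,i_1),\dots,m(T^{n-1},i_n)\big).$$
For finite words with positive real letters, define functions by
$$J_\emptyset=1,\qquad J_{mW}(r)=\int_r^\infty \kappa m\,e^{-m^2s^2/2}J_W(s)\,ds,\qquad \kappa=(2\pi)^{-1/2},$$
where $mW$ is the word $W$ preceded by the letter $m$.

**Proposition 4.1.** *If $(C,b)$ is positive, then $P_{C,b}=\sum_\omega J_{W(\omega)}$, where the sum is over all orderings of $\Omega$.*

**Lemma 4.2.** *The functions $E_{a,W}(r)=e^{ar^2/2}J_W(r)$, indexed by $a\in\mathbb R$ and words $W$ with positive letters, are linearly independent over the field of rational functions of $r$.*

So one function of the bias scale $r$ reveals every sequence $d(T^1),\dots,d(T^n)$. The proofs are in Appendix C.

## 5 Depth-first search inside the covariance

A *system* is a triple $(S,F,M)$, where $(\mathcal G,M)$ is a marked graph and $F$ is the adjacency matrix of a spanning subgraph. In module (1), $F$ will consist of the edges with $g_{uv}>0$. In module (2), $F=0$. Put
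$$R=F+\pi S .$$
This matrix determines $S$ and $F$. Two systems are *isomorphic* if a bijection of their nodes preserves $R$ and $M$.

Let the rows of $[A^0,A^1,A^2]$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite with $7\times7$ blocks $\Sigma_{\ell\ell'}$. With $(S_0,S_1,S_2)=(I,S,F)$, the entries of $A^0+SA^1+FA^2$ indexed by $\Omega$ have the positive definite covariance
$$C_{(v,i),(u,j)}=\sum_{\ell,\ell'=0}^2(\Sigma_{\ell\ell'})_{ij}\,(S_\ell S_{\ell'})_{vu}.\tag{5}$$
Extend $b\in\mathbb R^7$ to $\Omega$ by $b_{(v,j)}=b_j$. Each $d(T)$ is then a rational function of $(\Sigma,b)$.

For $T\subseteq\Omega$, put $T_j=\{v:(v,j)\in T\}$. For $\alpha\in\mathbb R^7$, put $\alpha(T)=\sum_j\alpha_j\mathbf 1_{T_j}\in\mathbb R^V$. The *profile* of $T$ consists of the numbers $|T_i\cap T_j|$ and the numbers
$$\beta(T)^TR\,\big(\operatorname{diag}(\alpha(T))R\big)^k\,\gamma(T),\qquad k\ge0,\quad\alpha,\beta,\gamma\in\mathbb R^7.\tag{6}$$

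**Lemma 5.1.** *The rational function $d(T)$ determines the profile of $T$, across all systems.*

Along an ordering, the sets $T_j$ only grow. Their differences can grow and shrink, so they can hold a stack. A *traversal* is a sequence of operations on a stack of nodes: *push* a node, *pop* the top node, or *probe* a node, which leaves the stack unchanged. Every node is either pushed and popped once, or probed once. We impose two conditions.

- **(a)** For every nonempty stack $Q$, with bottom node $\rho$, the vectors $R_Q^ke_\rho$, $k\ge0$, span $\mathbb R^Q$. Here $e_\rho$ is the indicator vector of $\rho$.
- **(b)** If $R_{uv}\ne0$, then $u$ and $v$ are on the stack together at some time, or one is probed while the other is on the stack.

**Lemma 5.2.** *The following systems have traversals, for any marked set: any graph with $F$ equal to one of its depth-first search forests, and any incidence graph with $F=0$.*

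**Lemma 5.3.** *A system with a traversal has an ordering $\omega^*$ of $\Omega$ with the following property. If a second system has an ordering of the same length whose prefixes have the same profiles as those of $\omega^*$, then the two systems are isomorphic.*

Together, these lemmas give a linear functional that detects one system.

**Proposition 5.4.** *Fix a finite family of systems and a member $\mathcal T$ that has a traversal. There are $\Sigma\succ0$, $b\in\mathbb R^7$ and linear functionals $\Lambda,\Lambda'$ on the real span of the $E_{a,W}$ such that, for every $a\in\mathbb R$ and every member of the family, the numbers*
$$\Lambda\big(P_{C,b}\big),\qquad \Lambda'\big(e^{ar^2/2}P_{C^{-1},\,C^{-1}b}\big)$$
*are nonnegative. Both are positive for $\mathcal T$, and both are zero for members not isomorphic to $\mathcal T$.*

The proofs are in Appendix D. The second functional is used in the next section.

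## 6 Designing complete architectures with other nonlinearities

We return to the square, the nonlinearity of the variance module. Let $X,X'\in\mathbb R^{N\times6}$ be independent white inputs, and let squares act entrywise. Define
$$U=\tfrac12\big(X^2+X'^2\big),\qquad y=\tfrac12\,\mathbf 1^T\big(UH_0+SUH_1+\mathbf 1c^T\big)^2\mathbf 1.\tag{7}$$
Here $H_0,H_1\in\mathbb R^{6\times12}$ are stacked into $H\in\mathbb R^{12\times12}$, and $c\in\mathbb R^{12}$. This is a two-layer convolutional GNN of width twelve with sum pooling.

**Theorem 6.1.** *For almost every $(H,c)$, the number $\mathbb E\,e^{-y}$ computed on $\mathcal G^\circ$ determines $\mathcal G$ up to isomorphism among all graphs. So does the sequence of moments of $y$.*

By Proposition 3.1, no finite set of these moments is enough for all graphs.

Now let $\sigma$ be continuous and piecewise $C^2$, with finitely many pieces. Consider the convolutional architecture with 14 white input channels and two layers of width 25. Each layer has two taps, a bias and the activation $\sigma$. The output is a linear combination of the sum-pooled channels of the second layer.

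**Theorem 6.2.** *The following are equivalent.*

1. *The activation $\sigma$ is not affine.*
2. *For every two nonisomorphic graphs, some weights of this architecture give different output distributions on their incidence graphs.*

Here the architecture is fixed, but the weights may depend on the pair. Both proofs are in Appendix F.

## 7 Conclusion

With constant inputs, fixed piecewise polynomial GNNs are weaker than the WL algorithm. With white inputs and an expectation after the readout, fixed ReLU networks separate all graphs and are exactly equivariant. Two questions remain. The convolutional results use the incidence graph, and we do not know whether module (2) is complete on the original adjacency matrix. Our proofs also give no useful estimate of the number of samples needed to observe the separation.

## References

- Aamand, A., et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
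- Abboud, R., Ceylan, İ., Grohe, M., Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Amir, T., Gortler, S., Avni, I., Ravina, R., Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- Aomoto, K. Analytic structure of Schläfli function. Nagoya Math. J. 68, 1977.
- Bravo, C., Kozachinskiy, A., Rojas, C. On dimensionality of feature vectors in MPNNs. 2024.
- Cai, J., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
- Deneufchâtel, M., Duchamp, G., Hoang Ngoc Minh, V., Solomon, A. Independence of hyperlogarithms over function fields via algebraic combinatorics. CAI, 2011.
- Gilmer, J., et al. Neural message passing for quantum chemistry. ICML, 2017.
- Godsil, C. Controllable subsets in graphs. Ann. Comb. 16, 2012.
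- Gonon, L., Meyer-Brandis, T., Weber, N. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- Kanatsoulis, C., Ribeiro, A. Representation power of graph neural networks: improved expressivity via algebraic analysis. arXiv:2205.09801, 2022.
- Kanatsoulis, C., Ribeiro, A. Counting graph substructures with graph neural networks. ICLR, 2024.
- Kanatsoulis, C., Choi, E., Jegelka, S., Leskovec, J., Ribeiro, A. Learning efficient positional encodings with graph neural networks. ICLR, 2025.
- Khalife, S., Basu, A. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
- Morris, C., et al. Weisfeiler and Leman go neural. AAAI, 2019.
- Mukherjea, A. Identifiability of the multivariate normal by the maximum and the minimum. Surv. Math. Appl. 5, 2010.
- Murphy, R., Srinivasan, B., Rao, V., Ribeiro, B. Relational pooling for graph representations. ICML, 2019.
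- Nerem, R., Black, M., Vasileiou, A., Morris, C., Wang, Y. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- Peltonen, S., Bilgi, H. Ç., Atasu, K. Random probing for structural self-interactions in graph neural networks. arXiv:2610.18164, 2026.
- Plackett, R. A reduction formula for normal multivariate integrals. Biometrika 41, 1954.
- Rosenbluth, E., Grohe, M. Repetition makes perfect: recurrent graph neural networks match message-passing limit. Preprint, 2025.
- Sato, R., Yamada, M., Kashima, H. Random features strengthen graph neural networks. SDM, 2021.
- Tarjan, R. Depth-first search and linear graph algorithms. SIAM J. Comput. 1, 1972.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? ICLR, 2019.

## A Preliminaries

We use three standard facts.

**(F1)** For bounded measurable $f$, the integral $\int f(x)e^{-x^TKx/2-\ell^Tx}dx$ is real analytic in $\ell$ and $K\succ0$. Indeed, the integrand has an integrable bound under small complex perturbations of $(K,\ell)$.

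**(F2)** A nonzero real analytic function on a connected open set has a zero set of measure zero. Preimages of null sets under submersions are null. In particular, this applies to $H\mapsto H^TH$ on invertible matrices.

**(F3)** In a depth-first search forest, every edge of the graph joins a node to one of its ancestors. At any time, the stack of the search is a path in the forest that starts at a root.

## B Proof of Proposition 3.1

All balls of radius $2Lk$ in the two graphs are isomorphic rooted paths. This gives the claim about $y_v$.

For $j\le k$, the $j$-th cumulant of $\sum_vy_v$ is the sum of the joint cumulants of $y_{v_1},\dots,y_{v_j}$ over all tuples. A joint cumulant vanishes if its variables split into two independent groups. Thus a nonzero term has all its nodes within distance $2L(j-1)$ of $v_1$. The contribution of each $v_1$ therefore depends only on its ball of radius $2Lk$. Both graphs have $2n$ nodes, so the first $k$ cumulants agree, and hence so do the first $k$ moments. $\square$

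## C Proofs of Proposition 4.1 and Lemma 4.2

### C.1 Proposition 4.1

Define
$$P_T(r)=\Pr\big(z_j\ge rb_j\text{ for all }j\notin T\ \big|\ z_T=rb_T\big),$$
so that $P_\emptyset=P_{C,b}$ and $P_\Omega=1$. Under this conditioning, the remaining coordinates are Gaussian, with a covariance that does not depend on $r$. After centering and scaling to unit variance, the threshold of coordinate $j$ is $r\,m(T,j)$.

Differentiating in one threshold gives minus the density of that coordinate, multiplied by the conditional probability of the other constraints. Hence
$$P_T'(r)=-\sum_{j\notin T}\kappa\,m(T,j)\,e^{-m(T,j)^2r^2/2}\,P_{T\cup\{j\}}(r).$$
By positivity, $P_T(r)\to0$ as $r\to\infty$ whenever $T\ne\Omega$. Integrating from $r$ to $\infty$ and iterating, starting at $T=\emptyset$, gives the claim. $\square$

### C.2 Lemma 4.2

The definitions give
$$E_{a,\emptyset}'=arE_{a,\emptyset},\qquad E_{a,mW}'=arE_{a,mW}-\kappa m\,E_{a-m^2,W}.$$
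Suppose that $\sum f_{a,W}E_{a,W}=0$ is a nontrivial finite relation with rational coefficients. Choose one whose largest word length $\ell$ is minimal. Subject to this, let it have as few terms of length $\ell$ as possible. Divide by a coefficient so that $f_{a_0,W_0}=1$ for some $W_0$ of length $\ell$.

Applying $d/dr-a_0r$ gives a relation with coefficients
$$h_{a,W}=f_{a,W}'+(a-a_0)\,r f_{a,W}-\kappa\sum_m m\,f_{a+m^2,\,mW}.$$
It contains no longer words and no new terms of length $\ell$, and $h_{a_0,W_0}=0$. By minimality, every $h_{a,W}$ vanishes.

For $W$ of length $\ell$, this says $f_{a,W}'=(a_0-a)rf_{a,W}$. The solutions are the multiples of $e^{(a_0-a)r^2/2}$. Since $f_{a,W}$ is rational, it vanishes unless $a=a_0$.

If $\ell=0$, the relation now reads $E_{a_0,\emptyset}=0$, which is false. Otherwise write $W_0=m_0W_1$, and consider the equation $h_{a_0-m_0^2,W_1}=0$. A term of its sum can be nonzero only if $a_0-m_0^2+m^2=a_0$, that is, $m=m_0$. Thus $f=f_{a_0-m_0^2,W_1}$ satisfies
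$$f'-m_0^2\,rf=\kappa m_0 .$$
A complex pole of $f$ would give the left side a pole of higher order. So $f$ is a polynomial. The left side is then zero or has positive degree, which is a contradiction. $\square$

## D Proofs of the results of Section 5

### D.1 Lemma 5.1

An identity between two rational functions $d(T)$ and $\hat d(\hat T)$ remains valid at complex parameter values where both covariance submatrices are invertible. We may therefore use symmetric matrices $\Sigma$ that are not positive definite. Blocks that are not mentioned below are zero.

First take $\Sigma_{00}=I-t(e_ie_j^T+e_je_i^T)$ and $b=\mathbf 1$. The coefficient of $t$ in $d(T)$ is $2|T_i\cap T_j|$.

Next, for $g\in\mathbb C^7$ with nonzero entries, take
$$\Sigma_{00}=I,\qquad\Sigma_{01}=\Sigma_{10}=-\tfrac{\pi t}2gg^T,\qquad\Sigma_{02}=\Sigma_{20}=-\tfrac t2gg^T.$$
By (5), $C_T=I-tBRB^T$. Here $B$ is the $T\times V$ matrix whose row $(v,j)$ is $g_je_v^T$. For $k\ge0$, the coefficient of $t^{k+1}$ in $d(T)$ is
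$$(B^Tb_T)^T\,R\,(B^TBR)^k\,(B^Tb_T).$$
We have $B^TB=\operatorname{diag}(\alpha(T))$ and $B^Tb_T=\beta(T)$, where $\alpha_j=g_j^2$ and $\beta_j=g_jb_j$. These choices cover every $\beta$ and every $\alpha$ with nonzero entries. The remaining $\alpha$ follow by continuity. This determines (6) for $\gamma=\beta$. The matrix in (6) is symmetric, so polarization determines it for all $\gamma$. $\square$

### D.2 Lemma 5.2

For the adjacency matrix of a path with end node $\rho$, the vectors obtained by applying its powers to $e_\rho$ form a triangular matrix with unit diagonal.

*A graph with a search forest $F$.* Use the pushes and pops of the search. Condition (b) follows from (F3). For a stack $Q$, consider the determinant with columns $(F+sS)_Q^ke_\rho$, $0\le k<|Q|$. It is an integer polynomial in $s$, and it equals $\pm1$ at $s=0$. Since $\pi$ is transcendental, it is nonzero at $s=\pi$. This proves (a).

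*An incidence graph.* Run a depth-first search on the original graph. When it descends along an edge $e$ to a node $v$, push $e$ and then $v$. Then probe each non-forest edge that joins $v$ to an ancestor. When the search returns from $v$, pop $v$ and then $e$. Roots are pushed and popped alone. Every stack induces a path in $\mathcal G^\circ$ that starts at its bottom node, which gives (a). Condition (b) follows from (F3). $\square$

### D.3 Lemma 5.3

Begin $\omega^*$ with the elements of $M\times\{7\}$. Then translate the traversal as follows.

| Operation | Elements appended, in order |
|---|---|
| push $v$ | $(v,1),(v,2)$, then $(v,5)$ if the stack was empty |
| pop $v$ | $(v,3),(v,4)$, then $(v,6)$ if the stack becomes empty |
| probe $v$ | $(v,1),(v,4),(v,3),(v,2)$ |

After the traversal, append the unused elements in any order. Between operations, the stack $Q$ satisfies
$$T_1=T_2,\qquad T_3=T_4,\qquad \mathbf 1_{T_2}-\mathbf 1_{T_4}=\mathbf 1_Q.$$
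If $Q$ is nonempty, then also $\mathbf 1_{T_5}-\mathbf 1_{T_6}=e_\rho$.

Let a second system, written with hats, have an ordering with the same profiles. Suppose that a step of $\omega^*$ adds $(v,j)$. The sizes $|T_i|$ show that the second ordering adds some $(\hat v,j)$ at this step. The changes in $|T_i\cap T_j|$ show that, just before the step,
$$v\in T_i\iff\hat v\in\hat T_i\qquad\text{for every }i.\tag{8}$$

Define $\psi(v)$ as the node added to $\hat T_1$ at the step $(v,1)$. Both orderings exhaust channel 1, so $\psi:V\to\hat V$ is a bijection. Both exhaust channel 7 in their first $|M|$ steps, so (8) gives $\psi(M)=\hat M$.

We prove two claims by induction over the steps of the traversal:

- $\hat T_j=\psi(T_j)$ for $j\le6$;
- $\psi$ carries $R_Q$ to $\hat R_{\psi(Q)}$, where $Q$ is the current stack.

*Step $(v,1)$.* The first claim holds by the definition of $\psi$. Suppose $Q\ne\emptyset$, where $Q$ is the stack before this operation. In (6), choose
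$$\alpha(T)=\mathbf 1_{T_2}-\mathbf 1_{T_4}=\mathbf 1_Q,\qquad
\beta(T)=\mathbf 1_{T_1}-\mathbf 1_{T_2}=e_v,\qquad
\gamma(T)=\mathbf 1_{T_5}-\mathbf 1_{T_6}=e_\rho.$$
Identify $Q$ with $\psi(Q)$. Equality of the profiles gives
$$R_{vQ}\,R_Q^ke_\rho=\hat R_{\psi(v)\psi(Q)}\,R_Q^ke_\rho\qquad(k\ge0).$$
By (a), $R_{vQ}=\hat R_{\psi(v)\psi(Q)}$. Both matrices are symmetric with zero diagonal, so the second claim persists if $v$ is pushed.

*Step $(v,3)$ of a pop.* Before the step, $v\in T_2\setminus T_3=Q$. By (8), the second ordering adds $(\psi(u),3)$ for some $u\in Q$. Also $u=\rho$ if and only if $v=\rho$, since $\rho$ is the only node of $T_5\setminus T_6$.

After the step, use the same $\alpha$ and $\gamma$ as above, with $\beta(T)=\mathbf 1_{T_3}-\mathbf 1_{T_4}$. This vector is $e_v$ in the first system and $e_{\psi(u)}$ in the second. Hence
$$e_v^TR_Q^ke_\rho=e_u^TR_Q^ke_\rho\qquad(k\ge1).$$
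We have just checked the case $k=0$. By (a), $u=v$.

*All other steps.* Just before the step, $v$ is the only node of one of the following sets:

- $T_1\setminus T_2$, for $(v,2)$ in a push and for the last three steps of a probe;
- $T_2\setminus T_3$, for $(v,5)$;
- $T_3\setminus T_4$, for $(v,4)$ in a pop;
- $T_5\setminus T_6$, for $(v,6)$.

By (8) and the induction hypothesis, the second ordering adds $\psi(v)$. This completes the induction.

By (b), we have now shown that $\hat R_{\psi(u)\psi(v)}=R_{uv}$ whenever $R_{uv}\ne0$. At the end $T_1=V$, and (6) with $k=0$ gives $\mathbf 1^TR\mathbf 1=\mathbf 1^T\hat R\mathbf 1$. Since $\hat R$ is nonnegative, all its remaining entries vanish. Thus $\psi$ is an isomorphism. $\square$

### D.4 Proposition 5.4

At $\Sigma=\operatorname{diag}(I,0,0)$ and $b=\mathbf 1$, every system has $C=I$. Hence there is a nonempty open set of pairs $(\Sigma,b)$, with $\Sigma\succ0$, on which $(C,b)$ and $(C^{-1},C^{-1}b)$ are positive for all members of the family.

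Only finitely many rational functions $d(T)$ occur in the family. Choose $(\Sigma,b)$ in this open set so that distinct ones take distinct values.

Let $W^*$ be the word of the ordering $\omega^*$ that Lemma 5.3 assigns to $\mathcal T$. Suppose that an ordering in some member has the word $W^*$. By (4), its prefixes have the same values of $d$ as those of $\omega^*$. They therefore have the same rational functions and, by Lemma 5.1, the same profiles. By Lemma 5.3, this member is isomorphic to $\mathcal T$.

By Lemma 4.2, we may define $\Lambda(E_{a,W})$ to be $1$ if $W=W^*$ and $0$ otherwise. By Proposition 4.1, $\Lambda(P_{C,b})$ is the number of orderings with word $W^*$. This proves the claims about $\Lambda$.

For $\Lambda'$, put $\mu=C^{-1}b$, and let $d'$ be the function $d$ of the pair $(C^{-1},\mu)$. Then
$$d'(T)=\min\{z^TCz:z_T=\mu_T\}.$$
Write $z=\mu-x$, with $x$ supported on $\Omega\setminus T$. We obtain
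$$d'(T)=\min_x\big(d(\Omega)-2b^Tx+x^TCx\big)=d(\Omega)-d(\Omega\setminus T).$$
By (4) and positivity, the words of $(C^{-1},\mu)$ are the reversals of the words of $(C,b)$. So define $\Lambda'$ in the same way as $\Lambda$, using the reversal of $W^*$. $\square$

## E Proofs of Theorems 2.1, 2.2 and Corollary 2.3

In both modules, the rows of $XH$ are independent with covariance $\Gamma=H^TH$. The bias shifts the mean of their first seven coordinates. Thus $\Phi$ is the expectation of a fixed bounded function of these shifted rows. By (F1), it is analytic in $\theta=(\Gamma,b)$ on the connected set where $\Gamma\succ0$. Isomorphic marked graphs give the same function of $\theta$.

**Claim.** *In each setting, the functions of $\theta$ given by pairwise nonisomorphic marked graphs are linearly independent.*

The Claim implies all three results. The difference of two such functions is nonzero, so by (F2) it vanishes only on a null set of $(H,b)$. There are countably many pairs of marked graphs, which gives the two theorems. For the corollary, $k$ independent functions have a nonsingular evaluation matrix at some $(\theta_1,\dots,\theta_k)$. Its determinant is analytic, and hence nonzero almost everywhere.

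### E.1 The Claim for module (1)

Suppose that $\sum_ic_i\Phi(\mathcal G_i,M_i)=0$ for all $\theta$. Take $\Gamma=\operatorname{diag}(\lambda^2\Sigma,\tau^2I_2)$ and the bias $\lambda rb$. We can then write $p=\tau\bar p$ and $w=\tau\bar w$, with $\bar p,\bar w$ white and independent of the other columns. Let $F$ consist of the edges $uv$ with
$$\bar w_u+\bar w_v>|\bar p_u-\bar p_v|.$$
As $\tau\to\infty$, we have $g_{uv}\to\infty$ on the edges of $F$, while $g_{uv}=0$ on the others. The random variable averaged in (3) tends to
$$\Big[1-\lambda\sum_{i\in\Omega}[z_i+rb_i]_+\Big]_+ ,$$
where, given $F$, the vector $z$ is centered Gaussian with covariance (5). As $\lambda\to\infty$, this tends to the indicator that $z\le-rb$. Bounded convergence and the symmetry $z\mapsto-z$ give
$$\sum_ic_i\sum_F\Pr\nolimits_i(F)\,P_{C(S_i,F,M_i),\,b}(r)=0\qquad\text{for all }\Sigma\succ0,\ b,\ r,\tag{9}$$
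where $\Pr_i$ is the law of $F$ in $\mathcal G_i$.

Let $F^*$ be a depth-first search forest of $\mathcal G_1$. With positive probability, every $\bar p_v$ is within $0.1$ of the depth of $v$, and every $\bar w_v$ lies in $(0.7,0.8)$. Depths differ by one on forest edges and, by (F3), by at least two on all other edges. On this event $F=F^*$, so $\Pr_1(F^*)>0$.

By Lemma 5.2, the system $(S_1,F^*,M_1)$ has a traversal. Apply Proposition 5.4 to it and to the systems occurring in (9). The functional $\Lambda$ annihilates all terms with $i\ne1$, and it is positive on the inner sum for $i=1$. Hence $c_1=0$. The same argument applies to every index. $\square$

### E.2 The Claim for module (2)

We first check that $(\mathcal G^\circ,M)\cong(\hat{\mathcal G}^\circ,\hat M)$ implies $(\mathcal G,M)\cong(\hat{\mathcal G},\hat M)$. On each connected component, an isomorphism either preserves or exchanges the two classes of original nodes and edge nodes. In the first case, it induces an isomorphism of the original marked components. In the second case, all degrees equal two and no node is marked, so both original components are unmarked cycles of the same length.

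Now suppose that $\sum_ic_i\Phi(\mathcal G_i^\circ,M_i)=0$ for all $\theta$. Let $\Gamma$ be $\lambda^2$ times the leading $14\times14$ block of $\Sigma$, and take the bias $\lambda rb$. Letting $\lambda\to\infty$ gives (9) for the incidence graphs, with $F=0$ as the only term of each inner sum. These systems are pairwise nonisomorphic, and they have traversals by Lemma 5.2. Proposition 5.4 gives $c_i=0$ for all $i$. $\square$

## F Proofs of Theorems 6.1 and 6.2

### F.1 Theorem 6.1

The entries of $U$ are independent exponential variables of mean one. List them as a vector $u$ indexed by $\Omega=V\times\{1,\dots,6\}$, where $V$ is the node set of the incidence graph.

For invertible $H$, put $\Gamma=HH^T$ and $\eta=Hc=(\eta_0,\eta_1)$. Then $\|c\|^2=\eta^T\Gamma^{-1}\eta$. Expanding (7) gives
$$y=\tfrac12u^TCu+\mathbf 1^TU\eta_0+\mathbf 1^TSU\eta_1+\tfrac N2\|c\|^2 .$$
Here $C$ is the matrix (5) with $F=0$ and $M=\emptyset$. The matrix $\Gamma$ plays the role of the only part of $\Sigma$ that then matters, a $12\times12$ principal submatrix.

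By (F1), $\mathbb Ee^{-y}$ is analytic in $(\Gamma,\eta)$ for $\Gamma\succ0$. The map $(H,c)\mapsto(\Gamma,\eta)$ is a submersion onto this domain. As in Appendix E, it suffices to separate each pair of nonisomorphic incidence graphs at one parameter value.

If their node counts differ, fix $c\ne0$ and let $H\to0$. The limits $e^{-N\|c\|^2/2}$ differ.

If the node counts agree, take $\Sigma$ and $b$ from Proposition 5.4 for these two systems, and choose the corresponding $\Gamma$. Set $\eta_1=0$ and $\eta_0=r(b_1,\dots,b_6)^T-\mathbf 1$. The term $-\mathbf 1$ cancels the exponential density of $u$. Completing the square gives
$$e^{N\|c\|^2/2}\,\mathbb Ee^{-y}=\int_{u\ge0}e^{-u^TCu/2-rb^Tu}\,du
=\frac{(2\pi)^{3N}}{\sqrt{\det C}}\;e^{d(\Omega)r^2/2}\,P_{C^{-1},\,C^{-1}b}(r).$$
The functional $\Lambda'$ is positive on the right side for one graph and zero for the other. The factor $e^{N\|c\|^2/2}$ is common to both graphs, so the expectations differ for some $r$.

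Finally, $y$ is a nonnegative polynomial of degree four in Gaussian variables. Thus $\sqrt y$, multiplied by an independent uniform sign, has a finite moment generating function near zero. Its law is determined by its moments. The moments of $y$ therefore determine the law of $y$, and with it $\mathbb Ee^{-y}$. $\square$

### F.2 Theorem 6.2

Suppose that $\sigma$ is affine. The output is then Gaussian, possibly degenerate. Its mean and variance are linear combinations of the numbers $\mathbf 1^TS^k\mathbf 1$, with coefficients that depend only on the weights. The incidence graphs of $C_6$ and $2C_3$ are both 2-regular on twelve nodes, so they give the same law.

Suppose that $\sigma$ is not affine. Some bias $t$ has $\sigma(t)\ne0$, so one neuron per layer can supply a constant. There are two cases.

*Case 1: $\sigma''(t_0)\ne0$ at an interior point of a piece.* As $\varepsilon\to0$,
$$\frac{\sigma(t_0+\varepsilon x)+\sigma(t_0-\varepsilon x)-2\sigma(t_0)}{\varepsilon^2\sigma''(t_0)}\longrightarrow x^2$$
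locally uniformly. Replace each of the twelve squares in each layer of (7) by this expression. Linear combinations are absorbed into the next filter or the readout. Each layer then has 25 neurons, and the output converges to $y$ for every input.

*Case 2: $\sigma$ is piecewise linear.* Its slope jumps by some $\delta\ne0$ at a point $t_0$, and it has a nonzero slope $s$ near some point $t_1$. On any bounded set and for small $\varepsilon>0$,
$$|x|=\frac{\sigma(t_0+\varepsilon x)+\sigma(t_0-\varepsilon x)-2\sigma(t_0)}{\varepsilon\delta},\qquad
x=\frac{\sigma(t_1+\varepsilon x)-\sigma(t_1)}{\varepsilon s}.$$
Since $[x]_+=(|x|+x)/2$, nineteen neurons in the first layer reproduce the first six channels of (2). The second layer passes on their sum. The output converges to $\sum_u\sum_{j\le6}Y_{uj}$ for every input.

In both cases, the limiting output can be chosen to have different laws on the two incidence graphs, by Theorem 6.1 or Theorem 2.2. Pointwise convergence implies convergence in law. Hence the two output laws differ for all sufficiently small $\varepsilon$. $\square$
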